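# Generalized Shortest Paths in Subcubic Time for Nonnegative Costs or Lossy Arcs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a generalized network, each arc $a$ multiplies the flow it carries by a positive number $\mu(a)$. The single-source generalized shortest paths problem (GSP) asks for the cheapest way to consume one unit of flow by routing it into a cycle that loses flow. On dense graphs, the best known bounds for exact algorithms have been cubic in the number $n$ of vertices since the early 1990s.

We present exact Las Vegas algorithms with exponent $39/14<2.79$ for graphs without parallel arcs. For nonnegative costs and arbitrary multipliers, given as ratios of $B$-bit integers, the expected number of arithmetic operations, including integer division, is $n^{39/14}\operatorname{polylog}(nB)$. For multipliers at most one and real costs with no negative-cost cycle of multiplier one, the algorithm is strongly polynomial and takes expected $\tilde O(n^{39/14})$ time. This case includes deterministic Markov decision processes with action-dependent discounts.

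We obtain the first algorithm from the second by applying Newton's method to the logarithms of the dual variables.

## 1 Introduction

Generalized networks model goods that grow, shrink, or change type as they move. Their analogue of a shortest path is a cheapest *augmented path*, a path leading into a cycle whose multipliers have product less than one. Oldham [Old99] showed that finding one under nonnegative costs is the subroutine needed to approximate a wide range of generalized flow problems. He also identified why it is harder than finding an ordinary shortest path. The underlying semiring is distributive on only one side, so the best way to join two vertices depends on a value that is not yet known.

The exact algorithms in Table 1 search for such values using Bellman-Ford computations. They therefore need $\Omega(mn)$ time on graphs with $m$ arcs. Ordinary shortest paths with real lengths have recently passed this bound [Fin24, LLRZ25, HLLZ26], but those algorithms use the fact that the best subpath does not depend on its context. Interior-point methods quickly approximate generalized flows [JKLS25], but an exact answer can require $\Theta(nB)$ bits of accuracy.

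| Reference | Restriction | Time | Method |
|---|---|---|---|
| [HN94], [Old99] | none | $\tilde O(mn^2)$ | Fourier-Motzkin, Bellman-Ford |
| [CM94] | none | $\tilde O(n^3+mn)$ | path doubling |
| [Kar22] | none | $\tilde O(mn+m^{3/4}n^{3/2})$ | sampling + [CM94] |
| [MTZ10] | one common $\mu<1$ | $O(mn)$ | dynamic programming |
| this paper | $\mu\le1$ | $\tilde O(n^{39/14})$ | parametric Dijkstra + separators |
| this paper | $c\ge0$ | $n^{39/14}\operatorname{polylog}(nB)$ | Newton + previous row |

*Table 1: Exact GSP algorithms on graphs without parallel arcs. Times count arithmetic operations and are expectations for the randomized algorithms. $\tilde O$ hides powers of $\log n$.*

In this paper, we pass the Bellman-Ford bound on dense graphs in the two cases listed in the table. To our knowledge, these are the first truly subcubic exact algorithms for either. We do not handle negative costs together with multipliers above one, which would amount to deciding feasibility of general systems with two variables per inequality.

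The main difficulty is that an approximate solver gains only a few bits per call. Our algorithm skips most of the bits. While the nearly tight arcs join almost all vertices by suitably short walks, one random vertex determines almost all the dual variables, and the exceptions form a small subproblem. This lets us jump directly to the accuracy at which the short walks disappear. At that accuracy, the nearly tight arcs have small separators.

Several ingredients are known. Parametric search is due to Megiddo [Meg83]. Path doubling with unknown values and locating many values by random pivots come from Cohen and Megiddo [CM94]. We also use lists of nearest vertices as in [Spe97], alternating Bellman-Ford and Dijkstra steps as in [DI17, Fin24], directed ball growing as in [BPW19, BNW22], and elimination of arcs with large reduced cost as in [Tar85].

The next section states the results and collects the tools. In §3, we parametrize Dijkstra's algorithm. In §4, we give the algorithm for multipliers at most one, deferring the jump to §5. Arbitrary multipliers are treated in §6.

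## 2 The Problem and Its Dual Variables

The input is a directed graph $G=(V,A)$ with at most one arc per ordered pair of vertices, costs $c(a)$, positive multipliers $\mu(a)$, and a source $s$. We seek a flow $f\ge0$ minimizing $\sum_a c(a)f(a)$ subject to
$$\sum_{(v,w)}f(v,w)-\sum_{(w,v)}\mu(w,v)f(w,v)=[v=s]\qquad(v\in V).$$
For a walk $W$, let $\mu(W)$ be the product of its multipliers, let $c(W)$ be the cost of sending one unit into it, and put $g_W(z)=c(W)+\mu(W)z$. A cycle is *lossy* if its multiplier is less than one and *breakeven* if it equals one.

The dual program maximizes $\pi(s)$ over *potentials* $\pi$ for which every *reduced cost*
$$c^\pi(v,w)=c(v,w)+\mu(v,w)\pi(w)-\pi(v)$$
is nonnegative. If both programs are feasible, some augmented path is optimal [Old99].

**THEOREM 2.1.** *Suppose all multipliers are at most one, the costs are real, and no breakeven cycle has negative cost. A strongly polynomial Las Vegas algorithm solves the GSP in expected $\tilde O(n^{39/14})$ time.*

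**THEOREM 2.2.** *Suppose the costs are nonnegative and all data are ratios of $B$-bit integers. A Las Vegas algorithm solves the GSP with expected $n^{39/14}\operatorname{polylog}(nB)$ arithmetic operations, including integer divisions, on numbers of polynomial size.*

Both algorithms solve the problem for all sources at once. They use three known results.

**(F1)** [LLRZ25, Theorem 1]. If real arc lengths give no negative cycle, single-source distances can be computed in $\tilde O(n^{5/2})$ time with high probability. We always check the resulting distance inequalities.

**(F2)** [BNW22]. For polynomially bounded integer lengths, a Las Vegas algorithm decides whether there is a negative cycle in expected $\tilde O(m+n)$ time.

**(F3)** [JKLS25, Theorem 1.2]. Consider a feasible program $\min\{c^Tf: M^Tf=b,\ 0\le f\le U\}$, where the $m\times n$ matrix $M$ has at most two nonzeros per row. Let $W$ bound $U$, the magnitudes of all entries, and the reciprocal magnitudes of the nonzeros of $M$. In $\tilde O((m+n^{3/2})\operatorname{polylog}(W/\delta))$ time, one obtains with high probability an $f$ within its bounds that has $\|M^Tf-b\|_\infty\le\delta$ and costs at most the optimum plus $\delta$.

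A potential *satisfies* an arc with nonnegative reduced cost, and the arc is *tight* if its reduced cost is zero. A potential is *feasible* if it satisfies all arcs. Its *violation* is $\nu(\pi)=\max(0,-\min_a c^\pi(a))$. The potentials below $p$ that satisfy an arc set $H$ are closed under maxima and limits. We write $\operatorname{sol}(H,p)$ for the greatest one.

**LEMMA 2.3.** *For nonnegative costs, arbitrary multipliers, and $0<\epsilon<1$, we can find $X$ with $\operatorname{sol}(A,1)\le X\le1$ and $\nu(X)\le\epsilon$ in expected $n^2\operatorname{polylog}(n/\epsilon)$ time.*

*Proof.* Choose $\kappa\in[\epsilon/6,\epsilon/3]$ with $1/\kappa$ integral, and round all data up to positive multiples of $\kappa$. The rounded system's greatest solution $\hat X\le1$ is at least $\kappa$ and at least $\operatorname{sol}(A,1)$. We may discard arcs with $c>1$ or $\mu>1/\kappa$ and loops with $\mu\ge1$.

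Give every vertex one unit of supply and a disposal variable of cost one. By duality, the optimal flow costs $\sum_v\hat X(v)\le n$, so all its variables are at most $n/\kappa$. Apply (F3). The resulting flow has total reduced cost at most $(n+1)\delta$ with respect to $\hat X$. At each vertex, choose the largest outgoing or disposal variable. Its reduced cost is at most $2(n+1)^2\delta$, which we make at most $\kappa^2/2$.

Let $X\le 1$ be the greatest solution for the chosen rounded arcs. There is at most one per vertex, so $X$ is easily computed, and $X\ge\hat X$. Suppose $\rho=\max X/\hat X$ is attained at $v$. If $v$ chose an arc $(v,w)$, then
$$\rho\hat X(v)\le c+\mu\rho\hat X(w)\le\rho\bigl(\hat X(v)+\kappa^2/2\bigr)-(\rho-1)\kappa .$$
Otherwise $\hat X(v)\ge1-\kappa^2/2$. In both cases $\rho\le1+\kappa$, so $\nu(X)\le3\kappa$ in the original system. We check this and repeat if necessary. □

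From here through §5, we assume the hypotheses of Theorem 2.1. The *weight* of a closed walk $C$ at $\pi$ is
$$\omega_\pi(C)=\sum_{a\in C}c^\pi(a)=\sum_{(v,w)\in C}\bigl(c(v,w)-(1-\mu(v,w))\pi(w)\bigr),$$
and $C$ is *negative* at $\pi$ if this is below zero. We use two monotonicity properties throughout.

**(P1)** Lowering a potential never decreases the weight of a closed walk.

**(P2)** Subtracting one nonnegative constant from all coordinates never decreases a reduced cost.

Let $\bar c=\max|c(a)|$, and let $\eta$ be the least positive value of $1-\mu(a)$, or 1 if there is none. Let $d(v)\in[-n\bar c,0]$ be the least cost of a possibly empty path from $v$ using arcs of multiplier one. For $M=\max((n+1)\bar c/\eta,-\min p)$, the potential $d-M$ is feasible and below $p$. Thus $\pi^*=\operatorname{sol}(A,p)$ exists, and $-n\bar c-M$ is an explicit lower bound on it.

It suffices to compute $\pi^*$. Delete the vertices that cannot reach a lossy cycle, and take $p>n\bar c+n\bar c/\eta$. Then $\pi^*<p$. Every sink strong component of the tight arcs contains a lossy cycle, since otherwise its potentials could be raised. Hence every vertex has a tight augmented path, which is optimal.

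**LEMMA 2.4.** *If $\pi$ satisfies $H$ and $p\le\pi$, then $\operatorname{sol}(H,p)$ can be computed in $O(n^2)$ time, and every vertex has a tight path to a vertex whose value equals $p$. If $H$ merely has no negative cycle at $\pi$, the same holds with expected time $\tilde O(n^{5/2})$.*

*Proof.* Take $d$ with $d(v)\le c^\pi(v,w)+d(w)$ on $H$, using $d=0$ in the first case and (F1) in the second. Give a label $x(v)$ the *key* $x(v)-\pi(v)-d(v)$. If $x(w)\le\pi(w)$, then
$$g_{(v,w)}(x(w))-\pi(v)-d(v)\ge x(w)-\pi(w)-d(w).$$
Scanning the arcs into $w$ therefore never produces a key smaller than that of $w$. Dijkstra's algorithm applies, with initial labels $p$. □

## 3 A Parametric Dijkstra Subroutine

In this section, the initial labels depend on a parameter $\xi$. A *test* calls each value of $\xi$ *low* or *high*, not necessarily monotonically. We maintain an interval $I=[\xi_l,\xi_h]$ whose left end is low and whose right end is high. A *query* tests an interior point and replaces the corresponding end.

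By querying median roots, we can make polynomially many affine functions have constant signs in the interior of $I$ with $O(\log n)$ queries. With a sorting network, $\tilde O(1)$ queries sort such functions.

Simulating Dijkstra's algorithm directly would take about $n$ queries. We instead settle $\sqrt n$ vertices at a time.

**LEMMA 3.1.** *Let $\pi$ satisfy $H$, and let $p_\xi\le\pi$ be affine and nondecreasing on $I$. We can narrow $I$ so that $x_\xi=\operatorname{sol}(H,p_\xi)$ is affine on it, using expected $\tilde O(\sqrt n)$ queries and $\tilde O(n^{5/2})$ other time.*

*Proof.* Each $x_\xi(v)$ is concave and nondecreasing. We first show how to *locate* a threshold $z(v)$ at every vertex, meaning that no vertex is left with $x_{\xi_l}(v)<z(v)<x_{\xi_h}(v)$.

Find the vertices with this property by Lemma 2.4. Each crosses its threshold at a unique $\xi$. Choose one, $v$, at random, and compute $y(w)=\max_W g_W^{-1}(z(v))$ over walks $W$ in $H$ from $v$ to $w$. The keys $y-\pi$ start negative and never increase along an arc, so this is another Dijkstra computation. Now $x_\xi(v)\le z(v)$ exactly when $p_\xi(w)\le y(w)$ for some $w$. This gives the crossing point, which we query. Either answer removes a constant fraction of the vertices in expectation. Locating thus takes expected $O(\log n)$ queries and $\tilde O(n^2)$ time.

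By locating median roots, all vertices $w$ can simultaneously sort affine functions of their own values $x_\xi(w)$, with $\tilde O(1)$ queries in total. The resulting weak inequalities hold throughout $I$.

Put $b=\lceil\sqrt n\rceil$. Each vertex $w$ keeps a list $L(w)$ of at most $b$ walks ending at $w$, with distinct initial vertices. A walk $W$ from $v$ has key $g_W(x_\xi(w))-\pi(v)$. This is at least the key $x_\xi(v)-\pi(v)$ of $v$, and we call $W$ *exact* if the two are equal.

Initially, the candidates for $L(w)$ are the empty walk and the arcs of $H$ into $w$. In a doubling step, they are the old entries and all concatenations $W'W$, where $W\in L(w)$ starts at $u$ and $W'\in L(u)$. We keep the best candidate for each initial vertex and then the best $b$ of these. After $i$ steps, the following holds for every $\xi\in I$ and every $\kappa$.

> (∗) If fewer than $b$ entries of $L(w)$ have key at most $\kappa$, then $L(w)$ has an exact entry for each vertex of key at most $\kappa$ that has a tight walk of at most $2^i$ arcs to $w$.

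This is immediate for $i=0$. For the inductive step, split the tight walk from $v$ at its middle vertex $u$, whose key is at most that of $v$. Fewer than $b$ vertices have a candidate of key at most $\kappa$, so the old $L(w)$ has an exact entry for $u$. Concatenation with this entry preserves the keys in $L(u)$. Thus (∗) applies to $L(u)$ as well and supplies an exact candidate for $v$, which is kept.

After $\lceil\log_2n\rceil$ steps, form the candidate values $p_\xi(w)$ and $g_W(p_\xi(w))$ for all $w$ and all $W\in L(w)$. Select the $b$ vertices with the best candidate keys, or all vertices if fewer remain. Suppose a selected vertex $v$ had true key $\kappa$ below its best candidate key. Then fewer than $b$ vertices would have a candidate of key at most $\kappa$. But $v$ has a tight path to some $w$ with $x_\xi(w)=p_\xi(w)$, so (∗) gives it an exact candidate, a contradiction.

The selected vertices therefore have affine values. Absorb the arcs into them in the other vertices' labels, make these labels affine by sorting, and delete the selected vertices. There are $O(\sqrt n)$ such rounds, each taking $\tilde O(n^2)$ time and $\tilde O(1)$ queries. □

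We will use this lemma when $\pi$ satisfies all arcs except those entering a vertex set $F$. Call the arcs entering $F$ *hops*, and let $H$ be the other arcs. Put $\pi^*=\operatorname{sol}(A,\pi)$, and call $x$ *valid* if $\pi^*\le x\le\pi$.

Fix a root $r$ and $\xi\le\pi(r)$. Let $x^0_\xi$ be $\pi$ with its value at $r$ replaced by $\xi$. Obtain $x^{i+1}_\xi$ from $x^i_\xi$ by relaxing all hops simultaneously and applying $\operatorname{sol}(H,\cdot)$. For a walk $W$ from $v$ to $w$ with fewer than $j$ hops,
$$x^{i+j}_\xi(v)\le g_W(x^i_\xi(w)).\tag{3.1}$$

Every feasible potential below $x^0_\xi$ stays below $x^i_\xi$. Thus $x^i_\xi$ is valid if $\xi\ge\pi^*(r)$. If $\xi\le\pi^*(r)$, then
$$y_\xi=\pi^*-(\pi^*(r)-\xi)\tag{3.2}$$
is feasible by (P2), so $y_\xi\le x^i_\xi$ and $x^i_\xi(r)=\xi$.

**COROLLARY 3.2.** *For polylogarithmic $j$, the largest $\xi\le\pi(r)$ with $x^j_\xi(r)=\xi$ can be found in expected $\tilde O(n^{5/2})$ time. For this $\xi$, the potential $x^j_\xi$ is valid.*

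*Proof.* The function $\xi-x^j_\xi(r)$ is nondecreasing because all multipliers are at most one. It vanishes for $\xi\le\pi^*(r)$. Call $\xi$ high when it is positive. If $\pi(r)$ is low, return it. Otherwise apply Lemma 3.1 $j$ times, sorting after each relaxation of the hops. The function becomes affine on $I$, and the answer is $\xi_l$. □

## 4 Confining the Negative Cycles

In this section, we repeatedly halve $F$ while keeping $\pi$ above the solution. When $F$ is empty, $\pi$ is the solution. Graphs of bounded size are solved directly, so we assume $n$ is large. Put
$$t=\lceil n^{5/7}\rceil,\qquad K=n^{10},\qquad\beta=\frac1{2\log_2n}.$$
Choose $k=O(\log^2n)$ with $(1+\beta)^k>n$, and put $h=4k+1$.

An arc is *light* if $\mu\ge1-1/K$ and *heavy* otherwise. Starting from $\pi=p$, we run Algorithm 1 on the light arcs and then on all arcs. By (P1), one of these conditions always holds:

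**(I)** All arcs under consideration are light.

**(II)** No cycle of light arcs is negative at $\pi$.

```
F ← V
while F ≠ ∅ do
    F' ← ∅;  let V be the only piece
    while some piece X has more than 2t vertices do
        lower π on X and find an arc set A'           (Lemma 4.2)
        cut X into pieces, moving separators to F'    (Lemma 4.3)
    for all pieces X do
        π ← sol(arcs inside X, π) on X                (recursion)
    F ← F'
    π ← sol(arcs not entering F, π)                   (Lemma 2.4)
```
*Algorithm 1: GSP Algorithm for Multipliers at Most One*

The inner loop maintains that every negative cycle avoiding $F'$ lies within one piece. By (P1), lowering $\pi$ preserves this. Once the pieces are solved, every negative cycle meets $F'$, so Lemma 2.4 applies in the last line.

Fix a piece $X$ with $N>2t$ vertices. Except in the proof of Theorem 2.1, this section and the next work in $G[X]$. In particular, $\pi^*$ and validity refer to $G[X]$. A potential valid there remains above the solution for the whole graph.

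For $x\le\pi$, let $\rho_j(x,r)$ be the least $\rho$ such that $N-t$ vertices each lie on a closed walk through $r$ with at most $j$ hops and weight at most $\rho$ at $x$. It is $\infty$ if there is no such $\rho$. Put $\rho_j(x)=\min_r\rho_j(x,r)$. Since $H$ has no negative cycle at $x$, walks of at most $(j+2)n$ arcs suffice.

For $\theta\ge0$, let $\pi^\theta$ be the greatest potential below $\pi$ with violation at most $\theta$. It solves a parametric linear program and is continuous and nondecreasing in $\theta$. If $\rho_{2h}$ is finite, then $\rho_{2h}(\pi^\theta)$ is continuous, nonincreasing, and nonnegative at $\theta=0$. We may therefore fix $\theta$ with
$$\rho_{2h}(\pi^\theta)=4n^2\theta.\tag{4.1}$$
Let the *core* $S$ be a set of $N-t$ vertices attaining this value. The algorithm knows neither $\theta$ nor $S$. The following lemma, proved in §5, is the jump described in the introduction.

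**LEMMA 4.1.** *Given $r\in X$, we can compute a valid $q$ such that $q\le\pi^\theta$ whenever $r\in S$. In expectation, this takes $\tilde O(n^{5/2})$ time and $\tilde O(\sqrt n)$ recursive calls on at most $t$ vertices.*

Call an arc set $A'$ *spread* if, for every $v$, fewer than $N-t$ vertices lie on closed walks in $A'$ through $v$ with at most $h$ hops.

**LEMMA 4.2.** *Within the bounds of Lemma 4.1, we can replace $\pi$ by a valid potential satisfying $H$ and find an arc set $A'$ containing all its negative cycles. With probability at least $1/5$, the set $A'$ is spread.*

*Proof.* Choose $r,r'\in X$ independently and uniformly. Apply Lemma 4.1 to $r$, and set $\pi\leftarrow\operatorname{sol}(H,q)$. Compute $\sigma=\rho_{2h}(\pi,r')$ by $O(h)$ ordinary Dijkstra computations in each direction. Put $\lambda=\sigma/(4n^2)$. If $0\le\sigma<\infty$, use (F1) to seek $d$ such that every modified cost $c^\pi(v,w)+d(w)-d(v)$ is at least $-\lambda$. If $d$ is found, let $A'$ consist of the arcs with modified cost less than $n\lambda$. Otherwise let it contain all arcs. Either way, it contains every negative cycle.

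If $\rho_h(\pi)=\infty$, every arc set is spread. Otherwise, with probability at least $1/4$, both $r\in S$ and $r'$ lies in a fixed set of $N-t$ vertices attaining $\rho_h(\pi)$. Then (P1) and concatenation of closed walks give
$$4n^2\theta\le\sigma\le2\rho_h(\pi).$$
Also by (P1), every cycle $C$ has weight at least $-|C|\theta\ge-|C|\lambda$. Thus $d$ exists and is found with high probability.

If $\sigma=0$, then $A'$ is empty. If $\sigma>0$, a closed walk in $A'$ through two given vertices can be shortened to two simple paths, of total weight less than $2n^2\lambda=\sigma/2$. If $A'$ were not spread, we would have $\rho_h(\pi)<\sigma/2$. □

**LEMMA 4.3.** *In $O(n^2)$ time, we can remove vertices of $F$ from $X$ and partition the rest so that every remaining cycle of $A'$ lies in one part. The number removed is at most $\beta$ times the number of vertices of $F$ in parts of size at most $N/2$. If $A'$ is spread, every part has size at most $N-t/2$.*

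*Proof.* Start with $Y=X$. While $|Y|>N/2$, choose $v\in Y$. Let $D_i$ consist of the vertices reachable from $v$ by paths of $A'$ in $Y$ that contain at most $i$ vertices of $F$, not counting the last vertex. Put $E_i=F\cap(D_i\setminus D_{i-1})$. Every such path leaving $D_i$ does so from $E_i$. Define the same sets in the reversed graph.

In each direction, stop at the first $i\ge1$ with $|E_i|\le\beta|F\cap D_{i-1}|$. This happens by $i=k$. Run the two searches alternately, scanning one vertex at a time. If one stops with $|D_i|\le N/2$, remove $E_i$, make $D_i\setminus E_i$ a part, and continue with $Y\setminus D_i$. This takes $O(n|D_i|)$ time.

Otherwise $|D_k|>N/2$ in both directions. Take the direction with smaller $D_{2k}$. Some $i\in[k,2k]$ has $|E_i|\le\beta|F\cap(Y\setminus D_i)|$, since otherwise $|F|>(1+\beta)^k$. Remove $E_i$, make $D_i\setminus E_i$ a part, and set $Y\leftarrow Y\setminus D_i$, which ends the loop. The final $Y$ is also a part.

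Only the last ball can have more than $N/2$ vertices. Every vertex in both sets $D_{2k}$ lies on a closed walk through $v$ with at most $h$ hops. If $A'$ is spread, the two sizes sum to less than $2N-t$. □

*Proof of Theorem 2.1.* During one outer iteration, a vertex is charged in Lemma 4.3 only when its piece halves in size. Hence $|F'|\le\beta|F|\log_2n=|F|/2$, and there are $O(\log n)$ outer iterations.

By induction, a piece of size $N>2t$ and its descendants undergo at most $2N/t-1$ cuts with spread arc sets. Indeed, such a cut either leaves no large part, leaves one that has lost at least $t/2$ vertices, or leaves at least two. The expected number of attempts per outer iteration is therefore $O(n/t)$, and the expected time obeys
$$T(n)\le\tilde O(n/t)\bigl(n^{5/2}+\sqrt n\,T(2t)\bigr).$$
The first term has exponent $39/14=273/98$. Substituting this exponent in the second gives $272/98$. Thus $T(n)=\tilde O(n^{39/14})$.

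We round only to integers of polynomial magnitude, which can be done by binary search. Each potential arises from the costs and $p$ by additions, subtractions, and scalings by rationals of polynomial size. The scalings come from small integers, outputs of Lemma 2.3, and slopes formed from multipliers of walks. Restarting after twice the expected time bounds the number of operations in a run, so all numbers have polynomial size. □

## 5 Parametric Search for a Better Potential

We now prove Lemma 4.1. Suppose $r\in S$. By (4.1), each $v\in S$ lies on a closed walk $W_v$ from $r$ with at most $4h$ hops, at most $n^2$ arcs, and weight at most $8n^2\theta$ at $\pi^\theta$. No reduced cost at $\pi^\theta$ is below $-\theta$, so the positive ones on $W_v$ sum to at most $n^3\theta$. Every suffix $W$ of $W_v$, starting at $u$, therefore satisfies
$$g_W(\xi)\le\pi^\theta(u)+\mu(W)\bigl(\xi-\pi^\theta(r)\bigr)+n^3\theta.\tag{5.1}$$

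We give one procedure for the case that all arcs of the walks $W_v$ are light and another for the case that one is heavy. Both always return valid potentials, and we take their minimum. The second is run only under (II). Throughout, $j=4h+1$.

Under (II), the violation controls the distance to the solution.

**LEMMA 5.1.** *Assume (II). Every $q\le\pi$ satisfies $q\le\pi^*+3nK\nu(q)$. If $q$ is valid, we can find a valid $q'\le q$ with $\nu(q')\le n^{-14}\nu(q)$ in expected $\tilde O(n^{5/2})$ time.*

*Proof.* We may assume $\nu=\nu(q)>0$. By (P1), no light cycle is negative at $q$. Use (F1) to find the least total reduced cost $d(v)\in[-n\nu,0]$ of a light path from $v$. Put $y=q+d-(n+1)K\nu$. Light arcs are satisfied by $q+d$ and hence by $y$. Heavy arcs have reduced cost at least $-\nu-n\nu+(n+1)\nu=0$ at $y$. Thus $y\le\pi^*$, proving the first claim.

Write potentials as $y(v)+(q(v)-y(v))X(v)$. The system for $X$ has nonnegative costs. Apply Lemma 2.3 with $\epsilon=n^{-14}/(3nK)$. □

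### 5.1 Cores Joined by Light Arcs

Light walks fix the core's potentials relative to the root's, but say little about the root's own. We search for that value with Subroutine 2. If fewer than $N-t$ vertices are reachable from $r$ by light arcs, this case cannot hold and we return $\pi$.

```
Input: ξ ≤ π(r)
1. x ← x_ξ^j;  if x_ξ^{2j}(r) < ξ then return high
2. δ ← least δ ≥ 0 such that light arcs with c^x ≤ δ lead from r
       to at least N − t vertices
   Z ← the vertices so reached;  T ← X \ Z;  ε ← δ/n^6
3. q ← sol(arcs with tail in T, x)                   (recursion on T)
4. if ν(q) > 2nδ then return high
5. if δ > 0 and the light arcs with c^q ≤ 2n²δ have a negative
       cycle for the lengths ⌈c^q/ε⌉ + 1 then return high     (F2)
6. return low
```
*Subroutine 2: Comparison Subroutine for the Root's Potential*

In line 3, arcs from $T$ to $Z$ act as upper bounds. A test therefore takes expected $\tilde O(n^2)$ time and one recursive call on at most $t$ vertices.

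**LEMMA 5.2.** *If $\xi$ is high, then $\xi>\pi^*(r)$. If $\xi$ is low, then*

1. *$\nu(q)\le2n\delta$,*
2. *every light cycle $C$ has $\omega_q(C)\ge-2\epsilon|C|$, and*
3. *if $r\in S$ and all $W_v$ are light, then $\delta\le4n^3\theta$ or $q\le\pi^\theta$.*

*Proof.* A light walk with at most $n^2$ arcs has multiplier at least $1-n^2/K\ge1/2$.

Suppose $\xi\le\pi^*(r)$. Then line 1 does not return. With $y_\xi$ from (3.2), the difference $e=q-y_\xi$ is nonnegative and $e(r)=0$. Feasibility of $y_\xi$ gives
$$\mu(v,w)e(w)\le e(v)+c^q(v,w).\tag{5.2}$$
Applying this along the paths of line 2 gives $e\le2n\delta$ on $Z$. By (5.2) again, arcs with tail in $Z$ have reduced cost at least $-2n\delta$. All other arcs are satisfied, so line 4 does not return.

A light cycle $C$ that is negative at $q$ must meet $Z$, and its positive reduced costs sum to at most $2n^2\delta$. By (5.2), $e\le8n^2\delta$ on $C$. Hence
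$$\omega_q(C)\ge\omega_{y_\xi}(C)-8n^3\delta/K\ge-\epsilon,$$
so line 5 does not return either.

Now suppose $\xi$ is low. Claim 1 is line 4. Claim 2 follows from line 5, since by Claim 1 a cycle containing an arc with $c^q>2n^2\delta$ has nonnegative weight.

For Claim 3, put $D=\pi^\theta(r)-\xi$. For $W=W_v$, (5.1) gives
$$g_W(\xi)-\xi\le n^3\theta+n^2\max(D,0)/K.$$
Split $W=W'W''$ at a vertex $u$, and put $z=g_{W''}(\xi)$. By (3.1) and line 1, $x(u)\le z$ and
$$\xi\le g_{W'}(x(u))=g_W(\xi)-\mu(W')(z-x(u)).$$
The first of these inequalities, applied at the next vertex, shows that the first arc of $W''$ has reduced cost at most $z-x(u)$ at $x$. By the second, this is at most $2(g_W(\xi)-\xi)$. These arcs lead from $r$ to all of $S$, so
$$\delta\le2n^3\theta+2n^2\max(D,0)/K.$$

If $\delta>4n^3\theta$, it follows that $D\ge2n\delta$. Put $e'=\pi^\theta-x$. On the arcs of line 2,
$$\mu(v,w)e'(w)\ge e'(v)-\delta-\theta\ge e'(v)-2\delta.$$
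Since $e'(r)=D$, we get $q=x\le\pi^\theta$ on $Z$. The potential $q$ satisfies all arcs with tail in $T$, so $\max(q,\pi^\theta)$ has violation at most $\theta$. By maximality, $q\le\pi^\theta$. □

High values give valid potentials, and low values give Claims 1–3. At a boundary between them we obtain both.

**LEMMA 5.3.** *Within the bounds of Lemma 4.1, we can find a valid $q$ and a number $\delta$ satisfying Claims 1–3.*

*Proof.* If $\pi(r)$ is low, use it. Otherwise start with the interval from our explicit lower bound to $\pi(r)$. By Lemma 3.1, narrow it until $x^j_\xi$ and $x^{2j}_\xi$ are affine. Fix the comparison in line 1, and sort the reduced costs together with zero. In the interior of $I$, the set $T$ is now constant and $\delta$ is affine.

For this $T$, perform line 3 at $\xi_h$, obtaining $\bar q$. For smaller $\xi$, line 3 gives the same result from the labels $\min(x^j_\xi,\bar q)$. Make these labels affine. Since $\bar q$ satisfies the arcs concerned, Lemma 3.1 makes $q$ affine. Another $O(\log n)$ batches of affine comparisons fix line 4 and the rounded lengths in line 5. The test is then constant in the interior of $I$, and we evaluate it once.

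If the interior is high, then $\xi_l\ge\pi^*(r)$, so the low test at $\xi_l$ supplies a valid $q$. If the interior is low, take the limits of $q$ and $\delta$ as $\xi\to\xi_h$. Claims 1–3 survive limits, and $q$ is valid because $\xi_h>\pi^*(r)$. □

Under (I), we return the greatest potential below $q$ with violation at most $2\epsilon$. By Claim 2, Lemma 2.4 computes it after all costs are raised by $2\epsilon$. Under (II), we return the potential of Lemma 5.1. If $\delta\le4n^3\theta$, the result has violation at most $\theta$ in either case and so lies below $\pi^\theta$. Otherwise Claim 3 says that $q$ already does.

### 5.2 Cores Containing a Heavy Arc

Now suppose some $W_v$ has multiplier at most $1-1/K$. Take $\xi$ from Corollary 3.2 and put $q=x^j_\xi$. Since $\xi\le g_{W_v}(\xi)$, (5.1) gives $\xi\le\pi^\theta(r)+Kn^3\theta$. By (3.1), (5.1), and Lemma 5.1, every $u\in S$ has
$$q(u)\le\pi^\theta(u)+(K+1)n^3\theta\le\pi^*(u)+n^{14}\theta.$$
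Thus, at every valid potential below $q$, arcs with tail in $S$ have reduced cost at least $-n^{14}\theta$.

We correct the other vertices one at a time. Start with $T=\emptyset$, and repeat the following $t$ times, stopping early if $q$ is feasible. Add the tail of a most violated arc to $T$, and set
$$q\leftarrow\operatorname{sol}(\text{arcs with tail in }T,\ q).$$
Some potential in this sequence has violation at most $n^{14}\theta$. Otherwise the most violated arcs of the $t+1$ potentials would have distinct tails outside $S$. Apply Lemma 5.1 to the potential with least violation. The result has violation at most $\theta$ and so lies below $\pi^\theta$.

To add $v$ to $T$, first lower $q(v)$ to satisfy the arcs from $v$ to other vertices. Among arcs with tail in $T$, only those entering $v$ can now be violated. Apply Corollary 3.2 to $G[T]$ with $F=\{v\}$, root $v$, and one step. The resulting potential is valid and satisfies all arcs of $G[T]$, so it is the required solution. This takes $\tilde O(t^{5/2})$ expected time.

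Arcs outside $T$ keep their reduced costs and are sorted once. The others are scanned in $O(tn)$ time per step. The total is $\tilde O(n^{5/2}+t^{7/2}+t^2n)=\tilde O(n^{5/2})$. This completes the proof of Lemma 4.1. □

## 6 Networks with Gains

In this section, we prove Theorem 2.2. The key observation is that, with positive costs, every arc has slope less than one in logarithmic coordinates, whatever its multiplier.

Put $L=nB$. The cost and flows of an augmented path are ratios of $O(L)$-bit integers. For a sufficiently large integer constant $C$, we may therefore add $2^{-CL}$ to every cost, and a path optimal for the new costs is optimal for the old. Let $\pi^*=\operatorname{sol}(A,2^{CL})$, and call a vertex *capped* if its value is $2^{CL}$.

We have $\pi^*\ge2^{-CL}$. Every uncapped vertex has a tight outgoing arc, and every tight cycle is lossy because costs are positive. Following tight arcs from $s$ either gives an optimal augmented path or reaches a capped vertex. In the latter case, $\pi^*(s)$ exceeds every possible augmented path cost, so no augmented path exists.

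The entries of $\pi^*$ are ratios of $O(L)$-bit integers. Thus an approximation of $y^*=\log_2\pi^*$ within $2^{-C'L}$, for a suitable constant $C'$, identifies the tight arcs and capped vertices. From these we recompute $\pi^*$ exactly and check it, restarting on failure.

The vector $y^*$ is the greatest $y\le CL$ with $y(v)\le\varphi_a(y(w))$ for all $a=(v,w)$, where
$$\varphi_a(z)=\log_2\bigl(c(a)+\mu(a)2^z\bigr).$$
This function is convex. Its derivative is $1-\eta_a(z)$, where $\eta_a(z)=c(a)/(c(a)+\mu(a)2^z)$. For $|z|=O(L)$, both $\eta_a$ and $1-\eta_a$ are at least $2^{-O(L)}$.

Define the *slack* $s_a(y)=\varphi_a(y(w))-y(v)$, and measure cycle weights by slacks. Properties (P1) and (P2) hold again, now strictly. Logarithms and powers can be computed to $O(L)$ bits with $\operatorname{polylog}L$ arithmetic operations [Bre76]. We round upper bounds upward.

Two lemmas provide a starting point for Newton's method. Put $\theta=1/(12n^2)$.

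**LEMMA 6.1.** *In expected $n^2\operatorname{polylog}L$ time, we can find $y$ with $y^*\le y\le CL$ and all slacks at least $-\theta$.*

*Proof.* Round each $\log_2\mu(a)$ up to a multiple of $\theta/2$, and let $y^\circ\ge y^*$ solve the rounded system. We maintain $y-R\le y^\circ\le y\le CL$, starting with $y=CL$ and $R=2CL$. Let $\lambda$ be a large constant times $\log L$, and put $\tau=\max(1,R/\lambda)$. Using the rounded multipliers, consider the system
$$X(v)\le\bigl(c(a)2^{-y(v)}\bigr)^{1/\tau}+\bigl(\mu(a)2^{y(w)-y(v)}\bigr)^{1/\tau}X(w).$$
Since $z^{1/\tau}$ is subadditive, $X^\circ=2^{(y^\circ-y)/\tau}$ satisfies it. Also $2^{-\lambda}\le X^\circ\le1$. Apply Lemma 2.3 with $\epsilon=\theta2^{-\lambda}/4$, obtaining $X\ge X^\circ$.

Put $\rho=X/X^\circ$. At a vertex capped in $y^\circ$, we have $\rho=1$. On an arc tight at $y^\circ$, each of the two terms above, evaluated at $X^\circ$, is at most $X^\circ(v)$. Hence $\rho(v)\le2+m_a\rho(w)$, where $m_a\le1$ is the second term divided by $X^\circ(v)$.

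A tight cycle is lossy, so its rounded multiplier is at most $2^{-\theta/2}$, and its factors $m_a$ have product at most $2^{-\theta/(2\tau)}$. Following tight arcs gives $\rho=O(n\tau/\theta)\le2^{\lambda/2}$.

Replace $y$ by $y+\tau\log_2X$. This halves $R$ as long as $R>\lambda$. After $O(\log L)$ steps, we make one step with $\tau=1$. The displayed system is then the rounded system itself, and $\epsilon\le\theta X/4$. Its slacks are thus at least $-\theta/2$, and the original slacks are at least $-\theta$. □

Small violation does not yet mean small error, because a cycle may lose very little flow. We find such cycles by lowering all coordinates together.

**LEMMA 6.2.** *In $n^{5/2}\operatorname{polylog}L$ further time, we can approximate $y^*$ within $1/4$ with high probability.*

*Proof.* Take $y$ from Lemma 6.1. For integers $0\le i=O(L/\theta)$, use $O(L)$-bit lengths with
$$s_a(y-i\theta)\le\ell_i(a)\le s_a(y-(i+1)\theta).$$
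These are at least $-\theta$, so a negative cycle for $\ell_i$ uses only arcs with $\ell_i\le n\theta$. Call $v$ *$i$-active* if it can reach such a cycle along such arcs. An $i$-active vertex is also active for all smaller $i$.

By (P1), a negative cycle for $\ell_i$ contains a vertex $w$ with $y^*(w)<y(w)-i\theta$. Since each $\varphi_a$ has slope between zero and one, every $i$-active $v$ has
$$y^*(v)\le y(v)-i\theta+n^2\theta.\tag{6.1}$$
In particular, the least index $i(v)$ at which $v$ is inactive is $O(L/\theta)$.

We find all $i(v)$ by simultaneous binary search. Group the vertices by their current search intervals. When a group tests $i$, the status of all vertices outside it is known. A member is active exactly when arcs with $\ell_i\le n\theta$ lead it through the group to an active outside vertex or to a negative cycle inside the group. Applying (F1) to the strong components decides this with high probability. The groups are disjoint, so each round takes $n^{5/2}\operatorname{polylog}L$ time.

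Put $q(v)=y(v)-(i(v)+1)\theta$. No cycle is negative at $q$. Otherwise, taking the least value $i$ of $i(v)$ on it, (P1) would make it negative for $\ell_i$, and all its vertices would be $i$-active.

Let $y'$ be the greatest feasible vector below $q$. By (6.1) and (P2),
$$y^*-(n^2+2)\theta\le y'\le y^*.$$
From every vertex, a simple path tight at $y'$ reaches a vertex where $y'=q$. Otherwise there would be a tight cycle with $y'<q$, which would be negative at $q$.

Finally, run Dijkstra's algorithm from the labels $q$, overestimating each $\varphi_a$ by between $\theta$ and $2\theta$. Since all slacks at $y$ are at least $-\theta$, keys measured from $y$ never decrease, as in Lemma 2.4. The result lies between $y'$ and $y'+2n\theta$, and hence within $1/4$ of $y^*$. □

Each call to the algorithm of Theorem 2.1 now doubles the number of correct bits.

**LEMMA 6.3.** *Suppose $\|y-y^*\|_\infty\le\gamma\le1/4$. Replace each $\varphi_{(v,w)}$ by its tangent at $y(w)$. The resulting system has multipliers between zero and one, and its greatest solution $y'\le CL$ satisfies $y^*-\gamma^2\le y'\le y^*$.*

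*Proof.* Let $\psi_a$ be the tangent and $\eta=\eta_a(y(w))$. By convexity, $\psi_a\le\varphi_a$, so $y'\le y^*$. Within distance $\gamma$ of $y(w)$, we have $\varphi_a''\le\eta_a\le2^\gamma\eta$, and hence $\varphi_a-\psi_a\le\eta\gamma^2$. Therefore
$$\psi_a(y^*(w)-\gamma^2)\ge\varphi_a(y^*(w))-\eta\gamma^2-(1-\eta)\gamma^2\ge y^*(v)-\gamma^2 .$$
Thus $y^*-\gamma^2$ satisfies the tangent system. □

The error of each tangent is proportional to that arc's own loss $\eta$. This is why nearly breakeven cycles do not slow the convergence.

*Proof of Theorem 2.2.* Start from Lemma 6.2 and iterate Lemma 6.3, solving each tangent system by Theorem 2.1. All losses are at least $2^{-O(L)}$, so an error of $\epsilon$ in the arc functions is absorbed by lowering a solution uniformly by $2^{O(L)}\epsilon$. Coefficients with $O(L)$ bits therefore reduce the error from $\gamma$ to $2\gamma^2$ until it reaches $2^{-C'L}$. This takes $O(\log L)$ iterations, and the total expected time is $n^{39/14}\operatorname{polylog}L$. □
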